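# How Large Must the Committee Be? Tight Error Bounds for Distance-Scored Committee Mechanisms in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Committee Mechanism based Federated Learning (CMFL) scores each uploaded gradient by its distances to the gradients of $C$ committee members. We determine, up to absolute constants, the best error that such scores can guarantee. There are $n$ uploads in $\mathbb R^d$, of which at most $f=\delta n\le n/10$ are Byzantine. The covariance of the honest uploads has norm at most $\lambda$ and trace at most $r\lambda$, where $r\le\min\{n,d\}$. The mechanism knows these bounds and may elect its committee adaptively and at random once the uploads are fixed. It outputs a linear combination of the uploads, with weights chosen from the observed distances. For expected committee size $C\ge50$, the minimax squared error at confidence $9/10$ is
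$$\Theta\Big(\delta\lambda\,\big(1+\min\{\,r/C,\ \max(\sqrt r,\delta r),\ f\,\}\big)\Big).$$
As $\min\{r,f\}$ grows, the dimension-free error $O(\delta\lambda)$ therefore needs $\Theta(r)$ seats. A uniform lottery needs $\Theta(\min\{r/\delta,n\})$ seats. If Byzantine members may misreport their scores, no committee beats one of constant size by more than a constant factor. We also determine the error attainable from $Q\ge3n$ individual distances up to a logarithm, and the error floor of strongly convex training with memoryless mechanisms whose weights are nonnegative and $O(1/n)$.

## 1 Introduction

Federated learning builds one model from gradients computed by many clients, some of which may be Byzantine. When no server can be trusted to screen the gradients, the task can be given to a committee of clients. In the CMFL framework of Che et al. [1], each member measures the distance from every upload to its own gradient. These distances decide which uploads are averaged and who serves next.

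The convergence bound in [1] has no term for Byzantine clients, and the effect of the committee size is examined by experiment. Better scores, selection strategies or elections might improve the framework. The natural target is squared error $O(\delta\lambda)$, where $\delta$ is the Byzantine fraction and $\lambda$ is the largest directional variance of the honest gradients. Spectral filters attain it from all pairwise distances [7]–[9]. A committee supplies only $C$ rows of the distance matrix.

This paper finds what those rows are worth, optimizing over all three design choices at once. We assume $\delta\le1/10$, known variance bounds, and uploads that are fixed before the mechanism draws its coins. The contributions are as follows.

- We prove a lower bound for all adaptive elections and all real aggregation weights that depend only on the observed distances.
- We give a mechanism that matches it with no logarithmic loss. Its election favors the clients with the *lowest* scores.
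- We find the exact orders for a committee drawn by lot and for a committee whose members report their own scores, as in CMFL.
- We show that $Q\ge 3n$ freely chosen distances are worth $\sqrt Q$ seats, up to a logarithm.
- We carry the bounds over to strongly convex training with memoryless mechanisms and nonnegative weights of size $O(1/n)$.

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 describes the mechanisms, Section 5 states the results, and Section 6 concludes. The Appendix contains the proofs.

## 2 Related Work

Li et al. [2] introduced committee consensus for blockchain-based federated learning, and Che et al. [1] based the committee's decisions on distances. Committees are usually sized so that few members are corrupt. For example, Touat et al. [3] use $O(\log n)$ members for this purpose. Our bounds concern a different requirement, which remains when every member computes correctly.

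Blanchard et al. [4] proposed the distance-based rule Krum, and Bareilles et al. [6] bounded the robustness coefficient of MultiKrum. Karimireddy et al. [5] proved matching bounds in terms of the total variance and introduced the mimic attack, in which Byzantine clients copy a legitimate upload. Diakonikolas et al. [7] and Steinhardt et al. [8] obtained dimension-free error under a covariance bound. Allouah et al. [9] gave a federated filter with error $O(\delta\lambda)$. Dimension-dependent lower bounds are known for particular rules, such as the geometric median [10] and filters run on chunks of coordinates [11]. The only earlier lower bound we know that covers every mechanism considered here is the two-point bound $\Omega(\delta\lambda)$. Ours exceeds it by a factor that can be of order $r/C$.

Fernández et al. [12] and Musco and Woodruff [13] proved lower bounds on the number of Gram matrix entries needed for regression, clustering and low-rank approximation. We borrow their idea of hiding repeated basis vectors. Their bounds do not apply to aggregation, which need not classify most points: Theorem 2 uses about $n+r^2$ entries, rather than $nr$. Our upper bounds combine length-squared sampling [14], Nyström projection (see [15]) and the standard filter [7], [9]. Spectral guarantees for such sampling lose a logarithm. We avoid this loss by controlling only an $\ell_1$ norm of the residual.

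## 3 Background

### 3.1 Committee Scoring

In one round, $n$ clients hold vectors $g_1,\dots,g_n\in\mathbb R^d$. In CMFL, member $c$ gives client $k$ the score $\|g_k-g_c\|^{-2}$. The scores are combined, and either the highest or the lowest scorers are averaged. The aggregation weights are thus a function of the distances reported by the members.

### 3.2 Problem Formulation

Fix $\lambda>0$ and integers $f\ge1$ and $1\le r\le\min\{n,d\}$. Put $\delta=f/n$ and $\sigma^2=r\lambda$. An *instance* consists of the uploads and an unknown honest set $H$, with $|H|\ge n-f$, such that
$$\bar g=\frac1{|H|}\sum_{k\in H}g_k,\qquad \Sigma=\frac1{|H|}\sum_{k\in H}(g_k-\bar g)(g_k-\bar g)^\top$$
satisfy $\|\Sigma\|\le\lambda$ and $\operatorname{tr}\Sigma\le\sigma^2$. For $r=\min\{n,d\}$ the trace condition is automatic.

A *mechanism* is a randomized algorithm that learns about the uploads only through two operations, which it may use adaptively.

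- **Seat** a client $c$ and learn $\|g_k-g_c\|$ for all $k$.
- **Probe** a pair of clients and learn their distance.

It then chooses weights $w_k\in\mathbb R$, and the aggregate is $\hat g=\sum_kw_kg_k$. It *uses $C$ seats and $Q$ probes* if these numbers bound the expected counts of the two operations on every instance. Rules that read coordinates, or measure distances to newly formed vectors, lie outside this model.

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 4 Committee Mechanisms of Optimal Order

### 4.1 Scoring System

Seat uniformly random clients until one has more than $n/2$ uploads within distance $4\sigma$. Call this client $z$ the *chair*, and put $y_k=g_k-g_z$. For a radius $\rho\ge4\sigma$, retain the set
$$S=\{k:\|y_k\|\le\rho+6\sigma\}.$$

### 4.2 Election Strategy

Draw members $c_1,\dots,c_\ell$ independently from a distribution $\pi$. The *lottery* takes $\pi_k=1/n$. The *inverse-score election* takes
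$$\pi_k=\frac{\|y_k\|^2+\sigma^2}{nZ}\quad(k\in S),\qquad Z=\frac1n\sum_{k\in S}(\|y_k\|^2+\sigma^2).\tag{1}$$
Here $\|y_k\|^2$ is the reciprocal of the CMFL score given by the chair.

### 4.3 Selection Strategy

The standard *filter* takes points $u_k$, masses $\nu_k\ge0$ and a threshold $\Lambda$. Starting from $\nu'=\nu$, it repeats two steps.

1. Let $\bar u$ be the $\nu'$-weighted mean. Choose a unit vector $v$ maximizing $\sum_k\nu'_kq_k$, where $q_k=\langle u_k-\bar u,v\rangle^2$. Stop if this sum is at most $4\Lambda$.
2. Multiply each $\nu'_k$ by $1-q_k/q_{\max}$, where the maximum is over points of positive mass.

The filter needs only the pairwise distances of its points. We use three strategies.

- **Plain.** Average the uploads in $S$. No further members are drawn.
- **Projected.** Seat the members, and let $P$ be the orthogonal projection onto the span of the $y_{c_i}$. The observed distances give every $\langle y_k,y_{c_i}\rangle$, and hence every $\langle Py_k,Py_l\rangle$. Filter the points $Py_k$, $k\in S$, with masses $1/n$ and $\Lambda=\lambda$. Aggregate the original uploads with weights $\nu'_k/\sum_l\nu'_l$.
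- **Audit.** Probe only the pairs of members. Filter the points $g_{c_i}$ with masses $\nu_i=1/(\ell n\pi_{c_i})$ and $\Lambda=K(\lambda+\sigma^2\log\ell/\ell)$, where $K$ is a large absolute constant. With $h_i=\nu_i-\nu'_i$, output
$$\hat g=\frac{n^{-1}\sum_{k\in S}g_k-\sum_ih_ig_{c_i}}{|S|/n-\sum_ih_i},\tag{2}$$
or zero if the denominator vanishes.

## 5 Theoretical Analysis

### 5.1 Assumptions and Definitions

**Assumption 1** (Known Bounds). *The mechanism knows $n,f,r,\lambda$, and $\delta\le1/10$.*

**Assumption 2** (Committed Uploads). *The Byzantine clients may know the mechanism and all honest uploads. Their own uploads are fixed before the mechanism draws its coins.*

**Definition 1** (Risk). *The risk of a mechanism is the infimum of all $R$ such that $\Pr(\|\hat g-\bar g\|^2>R)\le1/10$ on every instance.*

**Definition 2** (Minimax Risks). *Each of the following is the infimum of the risk over a class of mechanisms.*

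- *$R_{\rm elect}(C)$: those using $C$ seats and no probes.*
- *$R_{\rm lot}(C)$: the same, with each seat filled by a fresh uniform draw.*
- *$R_{\rm self}(C)$: those using $C$ seats and no probes, when a seated Byzantine client may report arbitrary numbers in place of its distances.*
- *$R_{\rm probe}(Q)$: those using $Q$ probes and no seats.*

We write
$$\Phi(x,y)=\min\{\max(\sqrt x,\delta x),\,y\}.$$

### 5.2 Minimax Result and Analysis

**Theorem 1** (Value of a Committee). *Under Assumptions 1 and 2, for every integer $C\ge50$ and with $\kappa=\max\{1,\delta C\}$,*
$$\begin{aligned}
R_{\rm elect}(C)&\asymp\delta\lambda\big(1+\min\{\Phi(r,f),\,r/C\}\big),\\
R_{\rm lot}(C)&\asymp\delta\lambda\big(1+\Phi(r/\kappa,f/\kappa)\big),\\
R_{\rm self}(C)&\asymp\delta\lambda\,\Phi(r,f).
\end{aligned}$$
*The first two upper bounds also hold for $\mathbb E\|\hat g-\bar g\|^2$, with weights in $[0,2/n]$ that sum to one.*

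**The effect of committee size.** When $f\ge\sqrt r$, growing the committee up to $\min\{\sqrt r,1/\delta\}$ seats gains only a constant factor. After that the optimal error falls like $1/C$ until it reaches $\delta\lambda$. As $\min\{r,f\}\to\infty$, the sizes needed to get there are as follows.

| Committee | Seats needed for risk $O(\delta\lambda)$ |
|---|---|
| Best election, correct distances | $\Theta(r)$ |
| Lottery, correct distances | $\Theta(\min\{r/\delta,n\})$ |
| Any election, self-reported distances | No number suffices |

**The effect of the election strategy.** A round of CMFL belongs to the third class, under either of its selection strategies. Changing the score formula, the selection or the election cannot take it below order $\delta\lambda\Phi(r,f)$.

In our hard instance, the only informative distances are those between two Byzantine uploads. CMFL tries to keep such clients off the committee. Election (1) instead tends to seat the uploads that could do the most damage. This helps provided that their distances are computed correctly, for example by other parties holding the committed uploads.

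### 5.3 Complexity Analysis

A committee evaluates about $nC$ distances. With signed weights, about $n+C^2$ distances do nearly as well.

**Theorem 2** (Value of a Distance). *Under Assumptions 1 and 2, every mechanism using $C$ seats and $Q$ probes has risk*
$$\gtrsim\delta\lambda\Big(1+\min\Big\{\Phi(r,f),\frac r{C+\sqrt Q}\Big\}\Big).\tag{3}$$
*For $Q\ge3n$,*
$$\delta\lambda\Big(1+\min\Big\{f,\frac r{\sqrt Q}\Big\}\Big)\lesssim R_{\rm probe}(Q)\lesssim\delta\lambda\Big(1+\min\Big\{f,\frac{r\log Q}{\sqrt Q}\Big\}\Big).$$

As $\min\{r,f\}\to\infty$, risk $O(\delta\lambda)$ therefore requires $\Omega(r^2)$ distances, and $O(n+r^2\log^2r)$ suffice.

### 5.4 Convergence Analysis

Let $F$ be the average of the honest losses, and suppose that it is $L$-smooth and $\mu$-strongly convex. Honest clients upload exact gradients, which obey the covariance bounds of Section 3.2 at every point. Training takes the steps $\theta_{t+1}=\theta_t-\eta_t\hat g_t$, with deterministic $\eta_t\in[0,1/L]$ and $\sum_t\eta_t=\infty$.

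Fix $\alpha\in(0,1/2]$. An *$\alpha$-selection mechanism* has weights in $[0,1/(\alpha n)]$ that sum to one. Averaging any $\alpha n$ or more uploads is an example.

**Theorem 3** (Error Floor). *In this setting, let Assumptions 1 and 2 hold in each round. Suppose that one mechanism, using $C\ge50$ seats and no probes, is run afresh in every round without memory.*

*(a) Some $\alpha$-selection mechanism, with $\eta_t=1/L$, always satisfies*
$$\mathbb EF(\theta_T)-F^*\le(1-\mu/L)^T(F(\theta_0)-F^*)+O(R_{\rm elect}(C)/\mu).$$

*(b) For every $\alpha$-selection mechanism there are quadratic losses and an attack with*
$$\liminf_{T\to\infty}\ \mathbb EF(\theta_T)-F^*\gtrsim\alpha R_{\rm elect}(C)/\mu.$$

## 6 Conclusion

For a Byzantine fraction of at most $1/10$, we determined the order of the minimax error of distance-scored committees. When the effective rank $r$ and the number of attackers are large, dimension-free error requires correct distances and a committee of size proportional to $r$. The inverse-score election attains it. We leave open the logarithm in Theorem 2, and the error floor of mechanisms that track clients across rounds.

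## Appendix A: Proofs of the Theorems

### A.1 Definition and Lemmas

We use two published facts about bounded i.i.d. random vectors $\xi_1,\dots,\xi_\ell$, with $\ell\ge2$. Symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{\|v\|\le1}\Big(\frac1\ell\sum_i|\langle\xi_i,v\rangle|-\mathbb E|\langle\xi_1,v\rangle|\Big)^2\le\frac{16}\ell\,\mathbb E\|\xi_1\|^2.\tag{4}$$
If $\|\xi_1\|\le M$ almost surely, then [17, Theorem 3.1], after rescaling, gives
$$\mathbb E\Big\|\frac1\ell\sum_i\xi_i\xi_i^\top\Big\|\lesssim\|\mathbb E\xi_1\xi_1^\top\|+\frac{M^2\log\ell}\ell.\tag{5}$$

For a radius $\rho\ge4\sigma$, put $p=\sigma^2/\rho^2$ if $\rho^2<n\lambda$, and $p=0$ otherwise.

**Lemma 1** (Retained Set).

*(a) If $0\le t_k\le1/n$ and $\sum_{k\in H}t_k\le t$, then $\|\sum_{k\in H}t_k(g_k-\bar g)\|\le\sqrt{t\lambda}$.*

*(b) The chair is found in fewer than $3/2$ draws on average, and $\|g_z-\bar g\|\le6\sigma$.*

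*(c) We have $|H\setminus S|\le pn$ and $|S\cap H|\ge0.8n$. Every $k\in S$ has $\|y_k\|\le3\rho$ and $\|g_k-\bar g\|\le4\rho$.*

*(d) For every $\kappa\ge1$, some $\rho\ge4\sigma$ gives $p\lambda+\delta^2\rho^2/\kappa\lesssim\delta\lambda\,\Phi(r/\kappa,f/\kappa)$.*

**Lemma 2** (Filter; a standard argument). *Split the filter's points into good and bad ones. Suppose that the bad mass is at most $\varepsilon>0$ and the good mass is at least $3\varepsilon$. Suppose also that some $u$ satisfies $\sum_{\rm good}\nu_k\langle u_k-u,v\rangle^2\le\Lambda$ for all unit $v$. Then the filter stops, removes good mass at most $\varepsilon$, and leaves*
$$\Big\|\sum_{\rm bad}\nu'_k(u_k-u)\Big\|\le5\sqrt{\varepsilon\Lambda}.$$

**Lemma 3** (Unseen Directions). *Fix the chair and a set $G\subseteq S$. Let*
$$X_G=\sup_{\|v\|\le1,\ Pv=0}\ \frac1n\sum_{k\in G}|\langle y_k,v\rangle|,\qquad V_G=\sum_{k\in G}\frac{\|y_k\|^2}{n^2\pi_k}.$$
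*Then $\mathbb EX_G^2\le16V_G/\ell$.*

**Definition 3** (Hard Instance). Let $\kappa\ge1$ and $200\le A\le\Phi(r/\kappa,f/\kappa)$. Set
$$m=r-1,\quad N=\min\Big\{n,\Big\lceil\frac{rf}{\kappa A}\Big\rceil\Big\},\quad\beta=\frac N{mn},\quad s=\Big\lfloor\frac A{100}\Big\rfloor,\quad J=\Big\lfloor\frac{fm}{2Ns}\Big\rfloor.$$
Put $a^2=\lambda/(12\beta)$. Put $b^2=\lambda n/(8N)$ if $N<n$, and $b=a$ if $N=n$. Let $e_0,\dots,e_m$ be orthonormal.

Split the first $N$ clients as evenly as possible into $m$ blocks. Honest clients in block $i$ upload $be_0+ae_i$. The remaining $n-N$ clients are honest and upload $0$.

Choose disjoint $s$-element sets of blocks $B_1,\dots,B_J$ uniformly at random, and call them *coalitions*. All clients of coalition $B_j$ are Byzantine and upload $be_0+ae_{\min B_j}$. This defines the random instance $I$. The instance $I_j$ is the same, except that the blocks of $B_j$ are honest and upload their own vectors.

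**Lemma 4** (Hidden Coalitions). *All of $I,I_1,\dots,I_J$ are valid instances. Suppose that, for every $j$, the runs of a mechanism on $I$ and $I_j$ with the same coins differ with probability at most $q$, over the coalitions and the coins.*

*(a) If $q\le1/20$, the risk is $\gtrsim\delta\lambda A$.*

*(b) For an $\alpha$-selection mechanism with $q\le\alpha/20$, some instance has $\|\mathbb E\hat g-\bar g\|^2\gtrsim\delta\lambda A$.*

### A.2 Proofs of the Lemmas

**Proof of Lemma 1.** For (a), take the inner product with a unit vector and apply Cauchy–Schwarz.

For (b), call an honest client *central* if it lies within $2\sigma$ of $\bar g$. By Markov's inequality there are at least $\frac34\cdot0.9n>2n/3$ central clients. Each passes the chair's test. Any client that passes has a central client within distance $4\sigma$, so it lies within $6\sigma$ of $\bar g$.

For (c), a discarded honest upload is farther than $\rho$ from $\bar g$. There are at most $n\sigma^2/\rho^2\le n/16$ of these. There are none if $\rho^2\ge n\lambda$, since every honest upload has $\|g_k-\bar g\|^2\le n\lambda$. The norm bounds follow from $\sigma\le\rho/4$.

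For (d), the choice $\rho^2=16n\lambda$ gives $16\delta\lambda f/\kappa$. The choice $\rho^2=\max\{16\sigma^2,\sigma\sqrt{\kappa\lambda}/\delta\}$ gives at most $17\delta\lambda\max\{\sqrt{r/\kappa},\delta r/\kappa\}$. Take the better one. ∎

**Proof of Lemma 2.** We show by induction that the good mass removed never exceeds the bad mass removed. While this holds, the current good mass $\gamma$ is at least $2\varepsilon$.

Let $V_{\rm g}$ and $V_{\rm b}$ be the good and bad parts of $\sum\nu'_kq_k$, and let $\bar u_{\rm g}$ be the current good mean. Since
$$\gamma(\bar u_{\rm g}-\bar u)=-\sum_{\rm bad}\nu'_k(u_k-\bar u),$$
Cauchy–Schwarz gives $\gamma\langle\bar u_{\rm g}-\bar u,v\rangle^2\le\varepsilon V_{\rm b}/\gamma\le V_{\rm b}/2$. The good second moment about $\bar u_{\rm g}$ is at most that about $u$. Hence $V_{\rm g}\le\Lambda+V_{\rm b}/2$.

If the filter continues, then $V_{\rm g}+V_{\rm b}>4\Lambda$. This forces $V_{\rm b}>2\Lambda$ and so $V_{\rm g}\le V_{\rm b}$. The step removes good mass $V_{\rm g}/q_{\max}$ and bad mass $V_{\rm b}/q_{\max}$, which completes the induction. Each step deletes a point, so the filter stops.

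At the end, the triangle inequality in $L^2(\nu')$ over the good points gives $\sqrt\gamma\,\|\bar u-u\|\le2\sqrt\Lambda+\sqrt\Lambda$. The bad sum therefore has norm at most $2\sqrt{\varepsilon\Lambda}+3\varepsilon\sqrt{\Lambda/\gamma}\le5\sqrt{\varepsilon\Lambda}$. ∎

**Proof of Lemma 3.** Put $\xi_i=\mathbf 1\{c_i\in G\}\,y_{c_i}/(n\pi_{c_i})$. Then $\mathbb E|\langle\xi_1,v\rangle|=n^{-1}\sum_G|\langle y_k,v\rangle|$ for every fixed $v$, and $\mathbb E\|\xi_1\|^2=V_G$. If $Pv=0$, every sampled $\langle\xi_i,v\rangle$ vanishes. So $X_G^2$ is at most the supremum in (4). ∎

**Proof of Lemma 4.**

*Step 1: parameters.* The bounds on $A$ imply $\kappa A\le\min\{r,f\}$. Hence $r\ge200$ and
$$\max\{r,f\}\le N\le\frac{2rf}{\kappa A}.\tag{6}$$
Each block has between $\beta n/2$ and $2\beta n$ clients. Also $fm/(2Ns)\ge25m/r\ge1$, so
$$\delta/4\le Js\beta\le\delta/2,\qquad Js\le m/2.$$
There are thus at most $2Js\beta n\le f$ Byzantine clients.

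Each honest block is at most a $3\beta$ fraction of $H$. The components $ae_i$ therefore have variance at most $3\beta a^2=\lambda/4$ in any direction. The $e_0$ component is constant if $N=n$, and otherwise has variance at most $b^2N/|H|\le\lambda/4$. Hence $\|\Sigma\|\le\lambda$. The uploads lie in $r$ dimensions, so $\operatorname{tr}\Sigma\le r\lambda$. The instances are valid.

Put
$$\tau=a^2Js^2\beta^2=\frac{\lambda s}{12}\,Js\beta\in\Big[\frac{\delta\lambda A}{9600},\frac{\delta\lambda A}{2400}\Big].$$
We claim that
$$\tau\le b^2m^2\beta^2.\tag{7}$$
If $N=n$, this follows from $b=a$ and $Js^2\le m^2$. If $N<n$, then $A>\delta r/\kappa$, so the definition of $\Phi$ gives $A^2\le r/\kappa$. Then $N/n\ge\delta r/(\kappa A)\ge\delta A$, and $b^2m^2\beta^2=\lambda N/(8n)\ge\tau$.

*Step 2: accuracy on $I_j$ forces weight onto $B_j$.* Fix $j$ and the other coalitions. Let $U$ be the set of blocks outside those coalitions, so that $|U|\ge m/2$. The instance $I_j$ is now fixed, and $B_j$ is a uniform $s$-subset of $U$.

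Take any fixed weight vector, and let $W'_i$ be its total on block $i$. For $i\in U$, let $t_i\ge\beta/2$ be the block's share of the honest clients of $I_j$, and put $D_i=W'_i-t_i$. Write $W'(\cdot)$ and $D(\cdot)$ for sums over sets of blocks. The squared error on $I_j$ equals
$$b^2\Big(D(U)+\sum_{l\ne j}W'(B_l)\Big)^2+a^2\sum_{i\in U}D_i^2+a^2\sum_{l\ne j}W'(B_l)^2.$$
Suppose that it is at most $\tau/1600$. The last term and Cauchy–Schwarz give $|\sum_{l\ne j}W'(B_l)|\le Js\beta/40\le m\beta/80$. The first term and (7) then give $|D(U)|\le3m\beta/80$. The middle term gives $\sum_UD_i^2\le Js^2\beta^2/1600$. Over the choice of $B_j$, it follows that
$$|\mathbb ED(B_j)|\le\frac{3s\beta}{40},\qquad\operatorname{Var}D(B_j)\le\frac s{|U|}\sum_{i\in U}D_i^2\le\frac{s^2\beta^2}{1600}.\tag{8}$$
So $\mathbb ED(B_j)^2\le s^2\beta^2/160$. Since $W'(B_j)\ge s\beta/2+D(B_j)$, Markov's inequality yields
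$$\Pr\big(W'(B_j)<s\beta/4\big)\le1/10.\tag{9}$$

*Step 3: proof of (a).* Let $W$ and $W'$ be the block weights returned on $I$ and $I_j$. In $I$, the honest mean has no component along $e_{\min B_j}$, so
$$\|\hat g-\bar g\|^2\ge a^2\sum_jW(B_j)^2.\tag{10}$$
Suppose that the risk is below $\tau/1600$. Given the other coalitions, the run on $I_j$ is independent of $B_j$. It meets the hypothesis of Step 2 with probability at least $9/10$. By (9),
$$\Pr\big(W(B_j)<s\beta/4\big)\le\tfrac1{10}+\tfrac1{10}+q\le\tfrac14.$$
By Markov's inequality, with probability at least $1/2$, at least half of the coalitions receive weight $s\beta/4$ or more. The error (10) is then at least $\tau/32$. Some fixed choice of coalitions has this property over the coins alone, which contradicts the assumed risk.

*Step 4: proof of (b).* Suppose that $\|\mathbb E\hat g-\bar g\|^2\le\tau/1600$ on every instance. Apply Step 2 to the expected weights on $I_j$. By (8), $\mathbb EW'(B_j)\ge(\frac12-\frac3{40})s\beta$. Always $W(B_j)\ge0$ and $W'(B_j)\le2s\beta/\alpha$, and the two differ with probability at most $\alpha/20$. Thus
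$$\mathbb EW(B_j)\ge\big(\tfrac12-\tfrac3{40}-\tfrac1{10}\big)s\beta\ge s\beta/4.$$
Apply (10) to the weights averaged over the coins, and use Jensen's inequality over the coalitions. The average squared bias on $I$ is at least $\tau/16$, a contradiction. ∎

### A.3 Lower Bounds in Theorems 1 and 2

We first recall the two-point bound. Let $f$ clients upload one vector of length $\sqrt{\lambda/\delta}$, and let the others upload $0$. The honest set may be all clients, or only those at $0$. The two honest means are $\sqrt{\delta\lambda}$ apart and the observations are identical. So the risk and the worst-case squared bias are both at least $\delta\lambda/4$.

Each claimed bound has the order $\delta\lambda(1+A)$ for a value $A$ given below. The two-point bound covers $A<200$. For $A\ge200$ we verify the hypothesis of Lemma 4(a).

The distance matrices of $I$ and $I_j$ differ only for pairs of clients in two different blocks of $B_j$. Such a distance is $0$ in $I$ and $a\sqrt2$ in $I_j$. The runs therefore agree unless the run on $I_j$ seats a client of $B_j$ or probes such a pair.

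*Adaptive seats and probes.* Take $\kappa=1$ and $A=\min\{\Phi(r,f),r/(C+\sqrt Q)\}$. Given the other coalitions, $B_j$ is independent of the run on $I_j$. Since $s/|U|\le A/(40r)$, a union bound gives
$$q\le\frac{CA}{40r}+Q\Big(\frac A{40r}\Big)^2\le\frac1{20}.\tag{11}$$
This proves (3). The case $Q=0$ is the bound for $R_{\rm elect}$. The case $C=0$ is the bound for $R_{\rm probe}$, because $Q\ge3n$ implies $r/\sqrt Q\le\sqrt r$.

*Lottery.* Take $\kappa=\max\{1,\delta C\}$ and $A=\Phi(r/\kappa,f/\kappa)$. Each draw lands in $B_j$ with probability at most $2s\beta$. By (6),
$$q\le2Cs\beta\le\frac rm\cdot\frac{\delta C}{25\kappa}\le\frac1{20}.$$

*Self-reported distances.* Take $\kappa=1$ and $A=\Phi(r,f)$. In all the instances, let each Byzantine member report the distances it would have if every block were honest. Honest members report those same distances truthfully. The runs always agree, so $q=0$. ∎

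### A.4 Upper Bounds in Theorem 1

*Plain strategy.* Since $\sum_H(g_k-\bar g)=0$, Lemma 1(a) and (c) give
$$0.8\,\|\hat g-\bar g\|\le\sqrt{p\lambda}+4\delta\rho.$$
By Lemma 1(d) with $\kappa=1$, the squared error is $\lesssim\delta\lambda\Phi(r,f)$. This is a lottery mechanism with fewer than two expected seats.

*Self-reported distances.* Seat $43$ uniform clients. By Hoeffding's inequality, a majority are central with probability at least $1-e^{-43/18}>0.9$. In that event, the median report about each client $k$ is within $2\sigma$ of $\|g_k-\bar g\|$. Average the uploads whose median is at most $\rho+2\sigma$. This set contains every honest upload within $\rho$ of $\bar g$, and no upload farther than $4\rho$. The preceding estimate applies unchanged.

*Projected strategy.* Take $\ell=C-2$, condition on the chair, and put $B=S\setminus H$ and $\bar y=\bar g-g_z$. Lemma 2 applies with good set $S\cap H$, center $P\bar y$ and $\varepsilon=\delta$. The final mass is at least $0.7$, so the weights lie in $[0,2/n]$.

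We split $\sum_k\nu'_k(g_k-\bar g)$ into three parts.

1. The honest part has norm at most $\sqrt{(p+\delta)\lambda}$, by Lemma 1(a) applied to the missing mass.
2. The image of the Byzantine part under $P$ has norm at most $5\sqrt{\delta\lambda}$, by Lemma 2.
3. The remainder is $(\mathrm{Id}-P)\sum_B\nu'_k(y_k-\bar y)$. Since $0\le\nu'_k\le1/n$, its norm is at most $X_B+\delta\|(\mathrm{Id}-P)\bar y\|$. This holds however $\nu'$ depends on the committee.

From the identity $|S\cap H|\,\bar y=\sum_{S\cap H}y_k-\sum_{S\cap H}(g_k-\bar g)$ we get
$$0.8\,\|(\mathrm{Id}-P)\bar y\|\le X_{S\cap H}+\sqrt{p\lambda}.$$
Lemma 3 now gives
$$\mathbb E\|\hat g-\bar g\|^2\lesssim(\delta+p)\lambda+\frac{V_B+\delta^2V_{S\cap H}}C.\tag{12}$$

For election (1), take $\rho^2=2\sigma^2/\delta$. Then $p\le\delta$. The honest average of $\|y_k\|^2$ is at most $37\sigma^2$, so $Z\le38\sigma^2+9\delta\rho^2=56\sigma^2$. Since $V_G\le Z|G|/n$, the bound (12) is $\lesssim\delta\lambda(1+r/C)$. The better of this and the plain strategy gives the claim for $R_{\rm elect}$.

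For the lottery, $V_G\le9\rho^2|G|/n$. If $\delta C\ge1$, the bound (12) is $\lesssim\delta\lambda+p\lambda+\delta^2\rho^2/\kappa$, and Lemma 1(d) gives the claim. If $\delta C<1$, the plain strategy gives it. In both classes, Markov's inequality turns the expectation bound into a risk bound. ∎

### A.5 Upper Bound in Theorem 2

Finding the chair costs fewer than $3n/2$ probes on average. The plain strategy then has risk $\lesssim\delta\lambda f$. This also settles bounded $Q$, since $f\le Q$. We may therefore assume that $\ell=\lfloor\sqrt Q\rfloor$ exceeds a large absolute constant.

Use the audit strategy with election (1) and $\rho^2=2\sigma^2/\delta$. Its expected cost is at most $3n/2+\ell^2/2\le Q$. Condition on the chair, and call a draw good if it is honest. For $k\in S$,
$$\frac1{n\pi_k}\le56,\qquad\frac{\|g_k-\bar g\|^2}{n\pi_k}\le72Z\lesssim\sigma^2.\tag{13}$$
Each of the following events has probability at least $0.99$.

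1. The bad mass is at most $100\delta$. This is Markov's inequality, since its mean is at most $\delta$.
2. The bad mass is at most $0.2$ and the good mass is at least $0.7$. Their means are at most $0.1$ and at least $0.8$, and their variances are $O(1/\ell)$ by (13).
3. The vector $Y=n^{-1}\sum_{S\setminus H}(g_k-\bar g)-\sum_{\rm bad}\nu_i(g_{c_i}-\bar g)$ has $\|Y\|^2\lesssim\delta\sigma^2/\ell$. It has mean zero, and (13) gives a variance of this order.
4. We have $\|\sum_{\rm good}\nu_i(g_{c_i}-\bar g)(g_{c_i}-\bar g)^\top\|\le\Lambda$. For large $K$ this follows from Markov's inequality and (5), with $\xi_i=\mathbf 1\{c_i\in H\}(g_{c_i}-\bar g)/\sqrt{n\pi_{c_i}}$, for which $\|\mathbb E\xi_1\xi_1^\top\|\le\lambda$.

On their intersection, Lemma 2 applies with $u=\bar g$ and $\varepsilon=\min\{100\delta,0.2\}$. The filter removes mass at most $2\varepsilon\le0.4$, so the denominator of (2) is at least $0.4$. That denominator times $\hat g-\bar g$ equals
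$$\frac1n\sum_{S\cap H}(g_k-\bar g)-\sum_{\rm good}h_i(g_{c_i}-\bar g)+Y+\sum_{\rm bad}\nu'_i(g_{c_i}-\bar g).$$
The four terms have norms at most $\sqrt{\delta\lambda}$, $\sqrt{\varepsilon\Lambda}$, $O(\sqrt{\delta\sigma^2/\ell})$ and $5\sqrt{\varepsilon\Lambda}$. The second bound uses Cauchy–Schwarz and event 4. Hence, with probability at least $0.96$,
$$\|\hat g-\bar g\|^2\lesssim\delta\Lambda\lesssim\delta\lambda\big(1+r\log Q/\sqrt Q\big).\qquad∎$$

### A.6 Proof of Theorem 3

For (a), use the election mechanism of Section A.4. Smoothness gives
$$F(\theta_{t+1})\le F(\theta_t)-\frac{\|\nabla F(\theta_t)\|^2}{2L}+\frac{\|\hat g_t-\nabla F(\theta_t)\|^2}{2L}.$$
Strong convexity gives $\|\nabla F\|^2\ge2\mu(F-F^*)$. By Theorem 1, the last numerator has conditional expectation $O(R_{\rm elect}(C))$. Iterating proves (a).

For (b), take $\kappa=1$ and $A=\min\{\Phi(r,f),\alpha r/C\}$. If $A\ge200$, the first inequality in (11) gives $q\le\alpha/40$, and Lemma 4(b) applies. Otherwise the two-point bound applies. In either case there is an instance $x_1,\dots,x_n$, with honest mean $\bar x$, whose expected aggregate $o$ satisfies
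$$\|o-\bar x\|^2\gtrsim\delta\lambda(1+A)\gtrsim\alpha R_{\rm elect}(C).$$

Give honest client $k$ the loss $\|\mu\theta-x_k\|^2/(2\mu)$, and let every client upload $\mu\theta_t-x_k$. The distances and the honest covariance are those of the $x_k$. The weights therefore have the same law in every round and are independent of $\theta_t$. Since they sum to one,
$$\mu\,\mathbb E\theta_{t+1}-o=(1-\mu\eta_t)(\mu\,\mathbb E\theta_t-o),$$
and so $\mu\,\mathbb E\theta_T\to o$. Finally, $F(\theta)-F^*=\|\mu\theta-\bar x\|^2/(2\mu)$, and Jensen's inequality gives
$$\liminf_{T\to\infty}\mathbb EF(\theta_T)-F^*\ge\frac{\|o-\bar x\|^2}{2\mu}\gtrsim\frac{\alpha R_{\rm elect}(C)}\mu.\qquad∎$$
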